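\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\res}{\mathrm{res}}

\title{Multilevel Rollout: State-Free Run Time and Optimal Exponents\\
for Ergodic Markov Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an average-reward Markov decision process (MDP) with $S$ states and $A$ actions that is accessed through sampled transitions. Following Wang (2017), suppose that every policy mixes in $t$ steps and that the stationary distributions of all policies lie within a multiplicative range $\tau$. We show that these assumptions remove the number of states from the complexity. Without training or function approximation, one can execute an $\epsilon$-optimal policy using
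$$(A\tau t)^{O(\tau\log(1/\epsilon))}$$
samples and operations per decision, and estimate the optimal average reward at the same cost. For fixed $\tau$ and $\epsilon$ this is polynomial in the mixing time, whereas general state-free planning is exponential in the horizon. We also prove that no algorithm has an exponent of smaller order when $A\ge\tau$ and $t\ge16\tau$. Finally, for long mixing times, the optimal degree in $A$ is $\log(1/\epsilon)/\log\frac{\tau}{\tau-1}+O(\tau)$. The contraction factor $1-1/\tau$ of policy iteration is therefore an information-theoretic limit.
\end{abstract}

\noindent{\bf Keywords:} Markov decision process, sample complexity, sublinear run time, mixing time, policy iteration, multilevel Monte Carlo, lower bounds

\section{Introduction}

Consider a controller that has a simulator for a system with far too many states to enumerate. We model the system as an average-reward Markov decision problem (AMDP) with $S$ states and $A$ actions. Taking action $a$ in state $i$ leads to state $j$ with probability $p_{ij}(a)$ and earns $r_{ij}(a)\in[0,1]$. The simulator is a sampling oracle ($\SO$), which returns one independent transition and its reward for any requested pair $(i,a)$. The aim is to maximize the long-run reward per step.

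Wang \cite{wang} studied this problem in terms of two parameters: a bound $t$ on the mixing times of all policies, and the range $\tau$ of their stationary distributions. Her primal-dual method takes $\tilde O(\tau^2t^2SA/\epsilon^2)$ samples and operations, which is sublinear in the size $S^2A$ of the model. She asked what roles $\tau$ and $t$ really play. Later work showed that a full policy table costs $\tilde\Theta(SAt/\epsilon^2)$ samples without any assumption on $\tau$ \cite{js21,wbg}. This suggests that $\tau$ was a by-product of the analysis.

We show that $\tau$ is the decisive parameter once the run time must also be sublinear in $S$. A table cannot be written in that time, so we consider two other tasks. The first is to {\it execute} an $\epsilon$-optimal policy, computing each action when its state is presented. The second is to {\it estimate} the optimal average reward within $\epsilon$. Let $Q$ be the minimax sample complexity of either task. We prove the following.

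\begin{enumerate}
\item {\it The number of states can be removed} (Theorem \ref{thm-upper}). A model-free method, which we call Multilevel Rollout, solves both tasks in time $(A\tau t)^{O(\tau\log(1/\epsilon))}$ with $O(\tau\log(1/\epsilon))$ registers.
\item {\it The exponent is optimal} (Theorems \ref{thm-lower} and \ref{thm-main}). If $A\geq\tau$, $t\geq16\tau$, $\epsilon$ is below an absolute constant, and $S$ exceeds a fixed power of $At/\epsilon$, then
$$\log Q=\Theta\Big(\min\Big\{\log S,\ \ \tau\,\log\frac1\epsilon\,\log (At)\Big\}\Big).$$
Thus the mixing time enters the base of the complexity and $\tau$ sets its exponent. For fewer actions, down to $A=2$, and $t\ge8\tau^2$, the lower bound loses only a factor $O(\log\tau)$ in the exponent.
\item {\it The rate of policy iteration cannot be improved} (Theorem \ref{thm-degree}). For $t\ge8\tau\log(1/\epsilon)$ and unrestricted $S$, the degree of $Q$ in $A$ is $\log(1/\epsilon)/\log\frac\tau{\tau-1}+O(\tau)$. The leading term is the number of contractions by $1-1/\tau$ needed to reach $\epsilon$.
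\end{enumerate}

To our knowledge, no bound independent of $S$ and subexponential in $t$ was previously stated for this class, and no lower bound of this form was known.

\paragraph{Outline} Section 2 reviews earlier work. Section 3 gives the assumptions and basic estimates. Section 4 develops Multilevel Rollout, and Section 5 analyzes it. Section 6 proves the lower bounds. Section 7 concludes.

\paragraph{Notations} Functions on states are column vectors and distributions are row vectors, so $\nu f$ is an expectation. Inequalities and maxima between vectors are entrywise, and a scalar also denotes a constant vector. We write $x_+=\max\{x,0\}$, and $\log$ is the natural logarithm. Throughout, $\tau\ge2$, $A\geq2$, $t$ is a positive integer, and $0<\epsilon\le1/2$. Unspecified constants are absolute unless we say otherwise. Run time counts arithmetic operations and queries, and a register holds one number or one state.

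\section{Related Literatures}

One line of work learns a policy table. Jin and Sidford \cite{js20} removed $\tau$ from the primal-dual bound. The rate $\tilde\Theta(SAt/\epsilon^2)$ was established in \cite{js21,wbg}, and model-free methods have recently reached it \cite{zc,homog}. All these bounds are at least linear in $S$.

A second line plans from one state at a time. Kearns, Mansour and Ng \cite{kmn} showed that for discounted MDP the cost can be independent of $S$, but must then be exponential in the effective horizon $H$. Multilevel Monte Carlo \cite{giles} improves the dependence on $\epsilon$ \cite{beck,meunier}, and our estimator uses the same telescoping idea. Known ways around the exponential cost use smooth transition densities \cite{rust} or features that represent value functions \cite{weisz}. For Lipschitz problems, Belomestny \cite{belo} found the optimal exponent to be of the order of the smaller of the dimension and the horizon. Laidlaw, Russell and Dragan \cite{laidlaw} give bounds that are exponential in the number of value-iteration steps needed after evaluating a random policy. Table 1 compares representative results.

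\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{|l|l|l|c|l|}\hline
Method & Setting & Output & Sample Complexity & Reference\\\hline
Primal-dual & $\tau$-stationary, $t$-mixing & table & $\tilde O(\tau^2t^2SA/\epsilon^2)$ & \cite{wang}\\\hline
Minimax tabular & $t$-mixing & table & $\tilde\Theta(tSA/\epsilon^2)$ & \cite{js21,wbg}\\\hline
Sparse sampling & discounted & action & $(AH/\epsilon)^{O(H\log(H/\epsilon))}$ & \cite{kmn}\\\hline
Multilevel Rollout & $\tau$-stationary, $t$-mixing & action or value & $(At)^{\Theta(\tau\log(1/\epsilon))}$ & This paper\\\hline
\end{tabular}
\caption{Sampling-based methods. The last row is the minimax complexity for unrestricted $S$, small $\epsilon$, $A\ge\tau$ and $t\ge16\tau$.}
\end{table}

Nested rollouts implement policy iteration without a table \cite{yan}. Linear convergence at a rate set by a ratio of state distributions is also known. It rests on the performance difference identity \cite{kl}; see \cite{xiao} for discounted problems. Arda and Eryilmaz \cite{arda} prove the rate $1-1/\tau$ for average-reward policy mirror descent and show that it is tight for that method. Our Lemma \ref{lem-gain} is this known argument. Combined with ordinary nested rollouts, it readily gives the bound $(A\tau t/\epsilon)^{O(\tau\log(1/\epsilon))}$, which is superpolynomial in $1/\epsilon$. To reach the optimal bound we prove that the value vectors converge in mean square on the time scale $\tau$. Classical mean-square bounds \cite{munos} contract at the discount factor instead.

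Our lower bounds apply to every algorithm. Hiding a combination lock among many interchangeable states is a familiar device \cite{kal}, but an ordinary lock has a range $\tau$ that is exponential in its length. Our locks can be chained any number of times while $\tau$ stays fixed. The way their costs multiply was inspired by sabotage complexity \cite{bk} and indistinguishability amplification \cite{mpr}.

\section{Ergodic MDP, Bellman Equation, and Policy Improvement}

Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P^\pi$, mean reward vector $r^\pi$, stationary distribution $\nu^\pi$, and average reward $\bar v^\pi=\nu^\pi r^\pi$. For a single action we write $P_a$ and $r_a$. We use the two assumptions of \cite{wang}.

\begin{assumption}[$\tau$-Stationarity]\label{a1}
Every policy is ergodic and satisfies $\frac1{\sqrt\tau S}\le\nu^\pi\le\frac{\sqrt\tau}S$.
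\end{assumption}

\begin{assumption}[$t$-Mixing]\label{a2}
For all $\pi$ and $i$, $\|(P^\pi)^t(i,\cdot)-\nu^\pi\|_{TV}\le1/4$.
\end{assumption}

Our hard instances satisfy Assumption \ref{a1} in full. Our upper bounds use only ergodicity and the consequence
\begin{equation}\label{eq-ratio}
\nu^\pi\le\tau\,\nu^{\pi'}\qquad\text{for all policies }\pi,\pi',
\end{equation}
so they do not need the stationary distributions to be nearly uniform. By the standard submultiplicativity argument \cite{lp}, Assumption \ref{a2} bounds the total variation distance after $n$ steps by $2^{-\lfloor n/t\rfloor}$.

\paragraph{The Two Tasks} Let $\bar v^*$ be the optimal average reward. An {\it estimator} must return $\bar v^*$ within $\epsilon$ with probability at least $2/3$. A {\it planner} consists of an optional preprocessing phase and a randomized routine that maps a state to an action, keeping no memory between calls. The law of this action defines a policy $\pi$. We require $\bar v^\pi\geq\bar v^*-\epsilon$ with probability at least $2/3$ over the preprocessing. The cost of a planner is that of the preprocessing plus one call.

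We denote by $Q=Q(S,A,\tau,t,\epsilon)$ the least worst-case number of queries with which a task can be solved on all AMDP satisfying both assumptions. Every statement about $Q$ holds for each of the two tasks.

\paragraph{Bellman Equation} Define the operators
$$T^\pi f=r^\pi+P^\pi f,\qquad Tf=\max_a(r_a+P_af),\qquad Z^\pi f=\sum_{n\geq0}\big((P^\pi)^nf-\nu^\pi f\big).$$
Then $(I-P^\pi)Z^\pi f=f-\nu^\pi f$. The difference-of-value vector $h^\pi=Z^\pi r^\pi$ satisfies $T^\pi h^\pi=h^\pi+\bar v^\pi$. There is an optimal policy $\pi^*$ for which $h^*=h^{\pi^*}$ solves $Th^*=h^*+\bar v^*$ \cite[Chapter 8]{puterman}.

Put $u=\nu^{\pi^*}$, $B=\tau t$ and $\rho=1-1/\tau$. Let $\|\cdot\|$ and $\|\cdot\|_1$ be the norms of $L^2(u)$ and $L^1(u)$, and let $\|f\|_\circ=\min_{c\in\mathbb R}\|f-c\|$. The distribution $u$ appears only in the analysis.

\begin{lemma}\label{lem-basic}
For all $\pi$, $f$ and $n\ge0$,
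\begin{enumerate}
\item[(a)] $u(P^\pi)^n\le\tau^2u$ and $\big\|\max_a|P_af|\big\|\le\tau\|f\|$;
\item[(b)] $\|(P^\pi)^nf-\nu^\pi f\|\le2\tau\,2^{-\lfloor n/t\rfloor/2}\|f\|_\circ$ and $\|Z^\pi f\|\le7B\|f\|_\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq-ratio}, $u(P^\pi)^n\le\tau\nu^\pi\le\tau^2u$. Applying this to a policy that maximizes $|P_af|$ at every state, and using Jensen's inequality, proves the rest of (a). The Cauchy--Schwarz inequality gives
$$|(P^\pi)^nf-\nu^\pi f|^2\le2\cdot2^{-\lfloor n/t\rfloor}\big((P^\pi)^nf^2+\nu^\pi f^2\big).$$
Center $f$ and average over $u$ to get the first bound in (b). Sum over $n$ to get the second.
\end{proof}

\paragraph{Inexact Policy Improvement} For any sequence of policies $\pi_0,\pi_1,\ldots$, write $h_k=h^{\pi_k}$ and
\begin{gather*}
\delta_k=\bar v^*-\bar v^{\pi_k},\qquad E_k=\delta_k+\|h^*-h_k\|_\circ,\\
g_k=Th_k-T^{\pi_k}h_k\geq0,\qquad\zeta_k=Th_k-T^{\pi_{k+1}}h_k\ge0 .
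\end{gather*}
The vector $\zeta_k$ measures how far $\pi_{k+1}$ is from being greedy for $h_k$. Lemma \ref{lem-basic} shows that $E_k\le15B$ always holds.

\begin{lemma}\label{lem-gain}
We have $\nu^{\pi_{k+1}}g_k=\delta_k-\delta_{k+1}+\nu^{\pi_{k+1}}\zeta_k$ and
$$\delta_{k+1}\le\rho\,\delta_k+\nu^{\pi_{k+1}}\zeta_k\le\rho\,\delta_k+\tau\|\zeta_k\|.$$
\end{lemma}
\begin{proof}
For all $\pi$ and $f$ we have $\nu^\pi(T^\pi f-f)=\bar v^\pi$. Take $f=h_k$. The choice $\pi=\pi_{k+1}$ gives the identity, and $\pi=\pi^*$ gives $ug_k\ge\delta_k$. Since $g_k\ge0$, \eqref{eq-ratio} implies $\nu^{\pi_{k+1}}g_k\geq\delta_k/\tau$, and the inequalities follow.
\end{proof}

\section{Multilevel Rollout}

An ordinary nested rollout uses of order $\epsilon^{-2}$ trajectories at every level of nesting. We avoid this by estimating the increments between successive value vectors. Late increments are expensive to sample, but they are small, so few samples suffice.

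\subsection{Telescoped Form of Policy Iteration}

Fix a rollout length $L$. Given policies $\pi_k$, let $f_0=0$ and $f_{k+1}=(T^{\pi_k})^Lf_k$. Define the residual $\res_k(i,a)=(r_a+P_af_k-f_k)(i)$. Then
\begin{align}
\res_k(\cdot,a)&=r_a+\sum_{l<k}(P_a-I)(f_{l+1}-f_l),\label{eq-res}\\
f_{k+1}-f_k&=\sum_{n<L}(P^{\pi_k})^n\,(T^{\pi_k}f_k-f_k).\label{eq-inc}
\end{align}

\subsection{The Multilevel Rollout Algorithm}

Algorithm 1 samples these two identities recursively. Every call uses fresh randomness.

\begin{algorithm}[h]
\caption{Multilevel Rollout with integer parameters $K,L,N$}
\begin{description}
\item[$\Res(k,i,a)$:] Average $N4^k$ sampled rewards at $(i,a)$. For each $l=0,\ldots,k-1$, add the average of $N4^{k-l}$ independent copies of $\Inc(l,j)-\Inc(l,i)$, where each copy draws its own $j$ from $\SO(i,a)$. Return the total.
\item[$\Act(k,i)$:] Call $\Res(k,i,a)$ once for every $a$. Return the first action with the largest result.
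\item[$\Inc(k,i)$:] Set $i_0=i$. For $n=0,\ldots,L-1$, set $a_n=\Act(k,i_n)$ and draw $i_{n+1}$ from $\SO(i_n,a_n)$. Return $\sum_{n<L}\Res(k,i_n,a_n)$, using new calls to $\Res$.
\item[Output:] When state $i$ is presented, play $\Act(K,i)$.
\end{description}
\end{algorithm}

Let $\pi_k$ be the policy whose action at $i$ has the law of $\Act(k,i)$. The policies $\pi_k$ and vectors $f_k$ are nonrandom objects, although they are never stored. By induction on $k$, equations \eqref{eq-res} and \eqref{eq-inc} give
$$\E\,\Res(k,i,a)=\res_k(i,a),\qquad\E\,\Inc(k,i)=(f_{k+1}-f_k)(i).$$

\subsection{Implementation and Cost}

\begin{lemma}\label{lem-cost}
A call to $\Act(K,i)$ makes at most $(24NLA)^{K+1}$ queries. It uses $(O(NLA))^{K+1}$ operations and $O(K+1)$ registers.
\end{lemma}
\begin{proof}
Let $n_k$ be the number of queries made by $\Res(k,\cdot,\cdot)$. At level $k$, $\Act$ makes $An_k$ queries and $\Inc$ makes at most $2LAn_k$. Hence
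$$4^{-k}n_k\le N+5NLA\sum_{l<k}4^{-l}n_l,$$
which gives $n_k\le N(24NLA)^k$. The operation count obeys the same recursion with other constants. The recursion has depth $O(K+1)$, and each active call keeps $O(1)$ states, counters, running sums and running maxima.
\end{proof}

\section{Sample Complexity and Run Time Analysis}

\subsection{Mean-Square Convergence}

Lemma \ref{lem-gain} controls a first moment. The variance of Algorithm 1 depends on second moments, which could be dominated by large errors on rare states. Our first theorem shows that these errors also decay on the time scale $\tau$.

\begin{theorem}[\bf Mean-Square Stability of Policy Iteration]\label{thm-stable}
There is a constant $C_0$ with the following property. Under \eqref{eq-ratio} and Assumption \ref{a2}, every sequence $\pi_0,\ldots,\pi_m$ with $m\ge1$ and $\max_{k<m}\|\zeta_k\|\le\eta$ satisfies
$$E_m^2\le mB^{C_0}\,(E_0+\eta)\,(\rho^mE_0+\eta).$$
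\end{theorem}

The factor $B^{C_0}$ is paid once for all $m$ iterations, so $O(\tau\log B)$ iterations overcome it. The proof is given in the Appendix.

\subsection{Sample Complexity for Executing $\epsilon$-Optimal Policies}

For the policies of Algorithm 1, define
$$w_k=\|f_k-h^*\|_\circ,\qquad\sigma_k^2=\sum_iu_i\sum_a\mathrm{Var}\,\Res(k,i,a),\qquad\theta=2\tau\,2^{-\lfloor L/t\rfloor/2}.$$

\begin{lemma}\label{lem-rec}
For all $k\ge0$,
\begin{align}
w_{k+1}&\le E_k+\theta(w_k+E_k),\label{r1}\\
\|\zeta_k\|&\le2\tau\theta(w_k+E_k)+2\sigma_{k+1},\label{r2}\\
\sigma_k^2&\le\frac AN\Big(4^{-k}+9\tau^6L^2\sum_{l<k}4^{l-k}(w_l+\sigma_l)^2\Big).\label{r3}
\end{align}
\end{lemma}
\begin{proof}
Up to a constant, $f_{k+1}-h_k=(P^{\pi_k})^L(f_k-h_k)$. Let $f$ be this vector centered under $u$. Lemma \ref{lem-basic}(b) gives $\|f\|\le\theta(w_k+E_k)$, which proves \eqref{r1}.

The numbers compared by $\Act(k+1,i)$ equal $(r_a+P_ah_k)(i)+P_af(i)$, plus a term independent of $a$, plus sampling errors. Therefore
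$$\zeta_k(i)\le2\max_a|P_af(i)|+2\,\E\max_a|\Res(k+1,i,a)-\res_{k+1}(i,a)|.$$
Lemma \ref{lem-basic}(a) and the definition of $\sigma_{k+1}$ give \eqref{r2}.

For \eqref{r3}, draw $i\sim u$, let $a=\Act(l,i)$, and let $X$ be a new call to $\Res(l,i,a)$. Write
$$X-\bar v^*=\big[X-\res_l(i,a)\big]+\big[\res_l(i,a)-(Tf_l-f_l)(i)\big]+\big[(Tf_l-f_l)(i)-\bar v^*\big].$$
The first two terms have root mean square at most $\sigma_l$ and $2\sigma_l$. The third has root mean square at most $(\tau+1)w_l$, by the Bellman equation and Lemma \ref{lem-basic}(a). The total is at most $2\tau(w_l+\sigma_l)$.

Every state on the trajectory of $\Inc(l,i)$ has law at most $\tau^2u$. So $\Inc(l,i)-L\bar v^*$ has root mean square at most $2\tau^2L(w_l+\sigma_l)$. For a fixed action, the successor $j$ of $i$ also has law at most $\tau^2u$. Hence $\Inc(l,j)-\Inc(l,i)$ has root mean square at most $3\tau^3L(w_l+\sigma_l)$. Adding the variances of the independent averages and summing over actions proves \eqref{r3}.
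\end{proof}

\begin{theorem}[\bf State-Free Sample Complexity and Run Time]\label{thm-upper}
Assume \eqref{eq-ratio} and Assumption \ref{a2}, and let $K=\lceil4\tau\log(2/\epsilon)\rceil$. For suitable $L=O(t\log B)$ and $N=AB^{O(1)}$, depending only on $A,\tau,t$, Algorithm 1 executes a policy with $\bar v^{\pi_K}\geq\bar v^*-\epsilon$. Each decision takes
$$(A\tau t)^{O(\tau\log(1/\epsilon))}$$
queries and operations and $O(\tau\log(1/\epsilon))$ registers. The same bounds suffice to estimate $\bar v^*$ within $\epsilon$ with probability at least $2/3$.
\end{theorem}
\begin{proof}
Let $\gamma=e^{-1/(4\tau)}$. Then $\rho\le\gamma^4$, $\gamma\ge7/8$ and $\gamma-\rho\ge3/(4\tau)$. Choose $m=\lceil C_1\tau\log B\rceil$, with the constant $C_1$ so large that
\begin{equation}\label{eq-m}
4mB^{C_0}\gamma^{2m}\le1,\qquad20\tau^2B\gamma^{3m}\le1.
\end{equation}
Set
$$\alpha=\gamma^{4m},\quad\Lambda=15B\gamma^{-m},\quad L=t\lceil2\log_2(24\tau^2/\alpha)\rceil,\quad N=\lceil1400A\tau^6L^2/\alpha^2\rceil.$$
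Since $1/\alpha=B^{O(1)}$, the parameters have the stated sizes. Also $\theta\le\alpha/(12\tau)$. We prove by induction that
\begin{equation}\label{eq-ind}
E_k\le\Lambda\gamma^k,\qquad w_k\le2\Lambda\gamma^k,\qquad\sigma_k\le\tfrac14\alpha\Lambda\gamma^k,\qquad\|\zeta_l\|\le\alpha\Lambda\gamma^l\quad(l<k).
\end{equation}
For $k=0$ this follows from $E_0,w_0\le15B$ and $\sigma_0^2\le A/N$.

Suppose that \eqref{eq-ind} holds up to $k$. Inequality \eqref{r1} gives $w_{k+1}\le(1+3\theta)\Lambda\gamma^k\le2\Lambda\gamma^{k+1}$. Since $\sum_{j\ge1}(4\gamma^2)^{-j}\le1$, inequality \eqref{r3} gives
$$\sigma_{k+1}^2\le\frac{82A\tau^6L^2}N\Lambda^2\gamma^{2k+2}\le\Big(\frac{\alpha\Lambda\gamma^{k+1}}4\Big)^2.$$
Then \eqref{r2} gives $\|\zeta_k\|\le\alpha\Lambda\gamma^k$.

If $k+1\le m$, then $E_{k+1}\le15B\le\Lambda\gamma^{k+1}$. Otherwise apply Theorem \ref{thm-stable} to $\pi_{k+1-m},\ldots,\pi_{k+1}$. With $F=\Lambda\gamma^{k+1-m}$, the initial error is at most $F$ and we may take $\eta=\gamma^{4m}F$. By \eqref{eq-m},
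$$E_{k+1}^2\le4mB^{C_0}\gamma^{4m}F^2\le(\gamma^mF)^2.$$
This completes the induction. Lemma \ref{lem-gain} and \eqref{eq-m} now yield
$$\delta_K\le\rho^K+\tau\alpha\Lambda\sum_{k<K}\rho^{K-1-k}\gamma^k\le\gamma^K\Big(1+\frac43\tau^2\alpha\Lambda\Big)\le2\gamma^K\le\epsilon.$$
The cost follows from Lemma \ref{lem-cost}.

To estimate $\bar v^*$, run an $(\epsilon/3)$-optimal policy for $t\lceil\log_2(3/\epsilon)\rceil$ steps from any state and record the next reward. Its mean is within $2\epsilon/3$ of $\bar v^*$. Average $\lceil9/\epsilon^2\rceil$ independent repetitions and apply Chebyshev's inequality.
\end{proof}

\section{Sample Complexity Lower Bounds}

We construct a process that carries one bit along a chain. An informed controller transmits the bit with little loss. An algorithm that only samples transitions pays a large factor at each link.

\subsection{Gates and Lazy Simulation}

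A {\it gate} of length $n$ is a controlled Markov process with $n$ successive layers of states. Its initial distribution depends on an input bit $b$, its transition rules do not, and its last transition produces an output bit. Let $p_b$ be the largest probability of output 1 on input $b$, over policies that see the state. The {\it gap} of the gate is $p_1-p_0$. We chain gates by using the output of one as the input of the next. A chain is again a gate, and by backward induction nonnegative gaps multiply.

A {\it user} explores a gate by growing a tree whose root is a hidden initial state. It may extend any node of depth less than $n$ by any action, as often as it likes. Each extension creates a child by an independent transition and reveals nothing. The user may also {\it read} the output bit at a node of depth $n$. Users may be adaptive and randomized, and make a bounded number of requests.

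A gate is {\it $\kappa$-lazy} if there is a simulator, allowed to consult $b$, that answers every user with exactly the correct joint law and satisfies, for each $b$,
$$\mathbf P(\text{the simulator consults }b)\le\kappa\,\E[\text{number of reads}].$$

\begin{lemma}\label{lem-compose}
A $\kappa$-lazy gate followed by a $\kappa'$-lazy gate is $\kappa\kappa'$-lazy.
\end{lemma}
\begin{proof}
Each final node of the first gate is the root of a separate copy of the second. Run an independent simulator for each copy. When it first consults its input, read that bit from the first gate. Conditionally on all randomness outside one copy, that copy faces an ordinary user. Summing over copies, the expected number of reads sent to the first gate is at most $\kappa'$ times the expected number made by the user. Now replace the first gate by its simulator. The law of the interaction is unchanged, and its laziness gives the claim.
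\end{proof}

\subsection{From Gates to Ergodic MDP}

In the next lemma, the two output values count as states in layer $n+1$.

\begin{lemma}\label{lem-embed}
Let $t\geq4$, and consider a $\kappa$-lazy gate of length $n$ and gap $\Delta$. Suppose that for both inputs and all policies, each state $z$ is visited with probability in $[y(z)/R,\,y(z)]$, where the numbers $y(z)>0$ sum to at most 3 in each layer. Put
$$s_*=\frac{S\,(1-2/t)^{n+1}\min\{1,\min_zy(z)\}}{4t\sqrt\tau}.$$
Then $Q>1/(10\kappa)$, provided that
$$(1-2/t)^{n+1}\Delta\geq160\epsilon,\qquad s_*\ge\max\{7,2\kappa^{-2}\},\qquad R(1+1/s_*)\le\tau.$$
\end{lemma}
\begin{proof}
{\it Two small MDP.} For $b\in\{0,1\}$, add a {\it start} state and an {\it idle} state to the gate. At every step the process restarts with probability $\beta=2/t$. A restart leads to start with probability $1/8$ and to idle otherwise. Without a restart, the idle and output states stay where they are, and the other gate states follow the gate. From start, action 1 enters the gate with input $b$, and every other action enters it with a fair random input. A step from output state 1 earns reward 1, and all other steps earn 0.

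The stationary mass of idle is $7/8$. The mass of any other state $z$ is $\mu(z)$ times its probability of being visited from start in the absence of restarts. Here $\mu(z)=\beta(1-\beta)^j/8$ in layer $j\le n$, with start as layer 0, and $\mu(z)=(1-\beta)^{n+1}/8$ for the outputs. These weights sum to $1/8$ over the layers.

The two optimal average rewards differ by $(1-\beta)^{n+1}\Delta/16\geq10\epsilon$. At start, action 1 is the only optimal action if $b=1$, and the only suboptimal action if $b=0$. Choosing wrongly with probability $p$ loses at least $10\epsilon p$.

{\it Enlarging the state space.} Put $y(\text{start})=1$. Replace each state $z$ other than idle by a block of $\lceil S\mu(z)y(z)/\sqrt\tau\rceil$ copies. The number being rounded is at least $s_*$. These blocks contain at most $\frac87\cdot\frac{3S}{8\sqrt2}<S/3$ states, and the remaining states form the idle block. Every transition chooses a uniform member of its target block.

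A policy acts on blocks through its average action distribution in each block, and its stationary distribution is uniform within blocks. Outside the idle block, we therefore have
$$\frac1{\sqrt\tau}\le\frac{\sqrt\tau}{R(1+1/s_*)}\le S\nu_i^\pi\le\sqrt\tau.$$
Inside it, $S\nu_i^\pi\in[7/8,21/16]$. Coupling at the first restart bounds the distance to stationarity after $t$ steps by $(1-\beta)^t\le e^{-2}<1/4$. Together with $\nu^\pi>0$, this also gives ergodicity. Both assumptions hold.

{\it Indistinguishability.} Label the states by a uniformly random permutation, and give the algorithm a uniform member of the start block. An estimator identifies $b$ with probability at least $2/3$. A planner does so with probability at least $\frac23\cdot\frac9{10}=\frac35$. In either case, the laws of the output for $b=0$ and $b=1$ are at total variation distance at least $1/5$.

Suppose that $Q\le1/(10\kappa)$. Consider an ideal experiment in which every returned label is new, and every queried label not seen before is assigned an independent block with probability proportional to its size. At most $2Q+1$ labels are exposed. Revealing the permutation only as needed couples the real and ideal experiments, except with probability at most $2Q(2Q+1)/s_*\le6Q^2/s_*\le0.03$.

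In the ideal experiment, $b$ is used only when action 1 at a start node launches a new copy of the gate. Simulate those copies lazily and everything else directly. Each query needs at most one read, to determine its reward. Hence $b$ is consulted with probability at most $\kappa Q\le0.1$, and until then the two ideal experiments coincide. The real output laws are thus at distance at most $0.16$, a contradiction.
\end{proof}

\subsection{The Optimal Exponent}

Our gates have a {\it register}, whose value is live, decoy or failed, and a {\it key}, which is an action drawn uniformly and afresh at every step. A {\it test} of action $a$ works as follows. A live register passes if and only if $a$ equals the key. A decoy passes with probability $1/A$, and a failed register never passes. A register that does not pass becomes failed. Thus live and decoy behave identically in a single test with an unknown key.

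Assume $t\ge2\tau$, and put
$$d=\Big\lceil\frac{\log\tau}{\log A}\Big\rceil,\qquad\ell=\lfloor t/\tau\rfloor,\qquad\lambda=1-\tau^{-1/\ell},\qquad q=\frac4{\tau+3}.$$
A {\it scramble} takes effect with probability $q$, in which case it replaces the register by a uniform choice among its three values.

The {\it lock} is the following gate. The register starts as live on input 1 and as decoy on input 0. There are $d$ stages of $\ell$ steps each, and each stage begins with a scramble. At every step, if the stage has had no test yet, a test is held with probability $\lambda$ and is followed by a scramble. If a stage ends without a test, the register is set to failed and scrambled. The output is 1 if and only if the register is not failed after the last stage. A state records the position, a flag for whether the stage has had its test, the register and the key.

\begin{lemma}\label{lem-lock}
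The lock has gap at least $e^{-20d/\tau}$. Any chain of locks satisfies the visitation condition of Lemma \ref{lem-embed} with $R\le7\tau/8$ and $\min_zy(z)\geq1/(3At)$.
\end{lemma}
\begin{proof}
Playing the key is optimal. Indeed, with common randomness, its register always equals that of any other policy, or is live when the other is failed. Now couple the two inputs under this policy. The registers merge if a scramble takes effect or a stage has no test. Otherwise input 1 gives output 1, while input 0 does so with probability $A^{-d}\le1/\tau$. The gap is therefore
$$\big[(1-q)^2(1-1/\tau)\big]^d(1-A^{-d})\geq e^{-20d/\tau},$$
where we used $1-q\geq e^{-8/\tau}$ and $1-1/\tau\ge e^{-2/\tau}$.

The flag evolves independently of the input and the policy. We omit states whose flag is impossible at their position. Every other flag value has probability at least $\min\{1/\tau,\lambda\}\geq1/t$, since $\lambda\ge1/(2\ell)$. The last operation on the register is always a scramble. Hence, given the flag, each register value has probability in $[q/3,1-2q/3]$. Take
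$$y(z)=\mathbf P(\text{flag})\,(1-2q/3)/A,\qquad R=\frac3q-2=\frac{3\tau+1}4\le\frac{7\tau}8.$$
For the final outputs 0 and 1, take $y=1-2q/3$ and $y=2(1-2q/3)$. Each layer sums to at most 3.
\end{proof}

\begin{lemma}\label{lem-lazy}
The lock is both $\lambda$-lazy and $(4/A)$-lazy.
\end{lemma}
\begin{proof}
Both simulators answer a read by sampling, from the top down, the part of its path that has not yet been sampled. Each variable is drawn from its true conditional law given $b$ and the earlier variables, so the answers have the correct law. We must show that this seldom requires knowing $b$.

The first simulator records test times, test outcomes and scrambles, but no keys. This record determines whether a register is failed. If a test is held on the first new edge of the path, it consults $b$. This has conditional probability at most $\lambda$. Any later test on the path occurs at a node with no previously recorded outgoing edge, so the key there is still uniform. A live register and a decoy then both pass with probability $1/A$, and $b$ is not needed. This proves $\lambda$-laziness.

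For the second simulator, call a node {\it original} if its register has not yet been tested, set to failed, or replaced by a scramble. Keys at original nodes are left unsampled. The simulator will consult $b$ before letting any test at an original node pass. Until then, all other nodes have known registers and can be simulated directly.

A path contains at most one test at an original node. During the first $\lfloor A/2\rfloor$ reads, earlier failures have thus excluded fewer than $A/2$ keys at that node. For either value of $b$, the conditional probability of passing is at most $2/A$. Draw a uniform $U\in[0,1]$. If $U>2/A$, declare failure. Otherwise consult $b$ and compare $U$ with the true probability. Also consult $b$ as soon as the number $J$ of reads exceeds $A/2$. The probability of consulting $b$ is at most $\frac2A\E J+\mathbf P(J>A/2)\le\frac4A\E J$.
\end{proof}

\begin{theorem}[\bf Sample Complexity Lower Bound]\label{thm-lower}
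Let $t\geq2\tau$, $At\geq16\tau^2$ and $d=\lceil\log\tau/\log A\rceil$. If an integer $K\geq1$ satisfies
$$K\le\frac\tau{24d}\log\frac1{320\epsilon}\qquad\text{and}\qquad S\geq(At)^{6K},$$
then $Q>\frac1{10}(At)^{K/8}$.
\end{theorem}
\begin{proof}
We have $\lambda\le(\log\tau)/\ell\le2\tau^{3/2}/t$, so
$$\min\{\lambda,4/A\}^2\le\frac{8\tau^{3/2}}{At}\le(At)^{-1/4}.$$
By Lemmas \ref{lem-compose} and \ref{lem-lazy}, a chain of $K$ locks is $\kappa$-lazy with $\kappa=(At)^{-K/8}$. Its length is $n=Kd\ell$, so $(1-2/t)^{n+1}\geq\frac12e^{-4Kd/\tau}$. Lemma \ref{lem-lock} gives
$$(1-2/t)^{n+1}\Delta\geq\tfrac12e^{-24Kd/\tau}\geq160\epsilon.$$
Since $d\le\tau$ and $At\geq64$,
$$s_*\geq\frac{Se^{-4K}}{24At^2\sqrt\tau}\geq S(At)^{-K-4}\geq(At)^K\geq\max\{7,2\kappa^{-2}\}.$$
Finally $R(1+1/s_*)\le\tau$, and Lemma \ref{lem-embed} applies.
\end{proof}

In particular, no bound independent of $S$ is jointly polynomial in $t$ and $1/\epsilon$, even for $A=\tau=2$. Our main result combines the two bounds.

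\begin{theorem}[\bf The Roles of $\tau$ and the Mixing Time]\label{thm-main}
There are constants $\epsilon_0,C>0$ such that, whenever $A\geq\tau$, $t\geq16\tau$, $\epsilon\le\epsilon_0$ and $S\geq(At/\epsilon)^C$,
$$\log Q=\Theta\Big(\min\Big\{\log S,\ \ \tau\log\frac1\epsilon\,\log(At)\Big\}\Big).$$
\end{theorem}
\begin{proof}
Theorem \ref{thm-upper} gives the second term as an upper bound. For the first, estimate all mean rewards to accuracy $O(\epsilon)$. With known rewards, $\tilde O(SAt/\epsilon^2)$ queries yield an $\epsilon$-optimal table under Assumption \ref{a2} with high probability \cite{wbg}. The table can be evaluated as in Theorem \ref{thm-upper}. After rescaling $\epsilon$, both tasks thus cost $S^{O(1)}$.

For the lower bound, $d=1$. Take the largest $K$ allowed by Theorem \ref{thm-lower}. For suitable $\epsilon_0$ and $C$ we have $K\geq16$, so $Q\geq(At)^{K/16}$, and $K\log(At)$ has the stated order.
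\end{proof}

\subsection{The Exact Degree in the Number of Actions}

With a different gate, the two exponents agree in their leading constant as $\epsilon\to0$.

\begin{theorem}[\bf Optimality of the Rate $1-1/\tau$]\label{thm-degree}
Fix $\tau$, $\epsilon\le\epsilon_0$ and $t\geq8\tau\log(1/\epsilon)$. Let $Q_A=\sup_SQ(S,A,\tau,t,\epsilon)$ and $D=\log(1/\epsilon)/\log\frac\tau{\tau-1}$. Then
$$D-10\tau\le\liminf_{A\to\infty}\frac{\log Q_A}{\log A}\le\limsup_{A\to\infty}\frac{\log Q_A}{\log A}\le D+3\tau.$$
\end{theorem}
\begin{proof}
In this proof, constants may depend on $\tau,t,\epsilon$. We use $\log(1/\rho)\geq1/\tau$, and we may assume $\epsilon_0\le10^{-5}$.

{\it Upper bound.} Use ordinary nested rollouts, starting from a constant policy $\pi_0$. To execute $\pi_{k+1}$, average for each $a$ the total reward of $N$ trajectories that take $a$ and then follow $\pi_k$ for $L$ steps. Play the action with the best average. Up to a constant, the means are $r_a+P_a(h_k-(P^{\pi_k})^Lh_k)$. If $t$ divides $L$, then $|(P^{\pi_k})^Lh_k|\le2t2^{-L/t}$. Hoeffding's lemma therefore gives
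$$\zeta_k\le4t2^{-L/t}+(L+1)\sqrt{2\log(2A)/N}.$$
Some $L=O(1)$ and $N=O(\log A)$ make this at most $\epsilon/(6\tau)$. By Lemma \ref{lem-gain}, $\delta_K\le\epsilon/3$ for $K=\lceil\log(6/\epsilon)/\log(1/\rho)\rceil\le D+3\tau$. A decision costs $O((A\log A)^K)$ queries, and estimation needs $O(1)$ decisions.

{\it Lower bound.} Let $K\ge1$ be the largest integer with $\rho^K\geq10^4\epsilon$. Then $K\geq D-10\tau$ and $t\geq4(K+1)$. Choose $R\in[3/2,\tau)$ and $0<\omega<1-1/R$ close enough to their upper limits that $\omega^K\geq7680\epsilon$. Put $q_k=\omega^{K-k}/(4R)$ for $0\le k\le K$.

We chain $K$ gates of length one. Gate $k$ holds one test. It outputs 1 if the test is passed, and otherwise outputs 1 with probability $q_k$. For $k\geq2$, its register is live on input 1 and decoy on input 0. In gate 1, the register is live with probability $Rq_0$ on input 1 and with probability $q_0$ on input 0, and is decoy otherwise. The second simulator of Lemma \ref{lem-lazy} shows that each gate is $(4/A)$-lazy; for gate 1, the register is drawn only when it is consulted. The chain is thus $(4/A)^K$-lazy.

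Fix an input and a policy. Let $x_0$ be the probability that the first register is live, and let $x_k$ be the probability that gate $k$ outputs 1. Then
$$q_k\le x_k\le x_{k-1}+1/A+q_k .$$
Because $R\omega+1<R$, induction gives $x_k\le Rq_k\le1/4$ for all large $A$. The visitation condition therefore holds with $y=Rq_k$ for bit 1 and $y=1$ for bit 0, divided by $A$ in layers that have a key.

Since $\sum_kq_k\le1/4$, for large $A$ the gap satisfies
$$\Delta=(R-1)q_0\prod_{k=1}^K(1-1/A)(1-q_k)\geq\frac{\omega^K}{24}\geq320\epsilon.$$
Also $(1-2/t)^{K+1}\geq1/2$. The other conditions of Lemma \ref{lem-embed} hold for large $S$, because $R<\tau$. Hence $Q_A>(A/4)^K/10$.
\end{proof}

\section{Summary}

Under the assumptions of \cite{wang}, a near-optimal policy can be executed, and its reward estimated, at a cost independent of the number of states. The range $\tau$ determines how many levels of nested simulation are needed. The mixing time and the number of actions determine the price of each level.

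Some gaps remain. When $A$ is much smaller than $\tau$, our exponents differ by a factor of order $\log\tau/\log A$. We have not determined the complexity when $t$ is much smaller than $\tau$. Our lower bounds concern the sampling oracle, and it is open whether they persist when individual transition probabilities can be read.

\appendix
\section{Proof of Theorem \ref{thm-stable}: Mean-Square Analysis}

Let $Mf=\max_aP_af$. We say that $W$ has {\it drift at most $c$} if $MW\le W+c$. Drift bounds add when vectors are added. We will bound the error $h^*-h_k$ from above by a vector of small drift, and show that each improvement step multiplies this drift by $\rho$. The first lemma turns a drift bound into a tail bound.

\begin{lemma}\label{lem-tail}
If $P^\pi W\le W+c$ for some policy $\pi$ and $c\ge0$, then $u(W-\min W>y)\le2Bc/y$ for all $y>0$. In particular, $W\le\min W+20Bc$ outside a set of $u$-measure at most $1/10$.
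\end{lemma}
\begin{proof}
Let $P=(P^\pi)^t$ and $V=\min\{W-\min W,y\}$. Concavity gives $P^\pi V\le V+c$, so $\psi=V+tc-PV\geq0$. At a minimizer of $W$ we have $PV\le tc$. Any two rows of $P$ are at total variation distance at most $1/2$, so $PV\le tc+y/2$ everywhere. Thus $\psi\geq y/2$ wherever $V=y$. Since $\nu^\pi\psi=tc$, Markov's inequality and $u\le\tau\nu^\pi$ give the tail bound. For the last claim take $y=20Bc$, or let $y\to0$ if $c=0$.
\end{proof}

The second lemma is a controlled version of Hopf's maximal inequality.

\begin{lemma}\label{lem-major}
For every $f$ and $c\geq0$ there is a least vector $[f]_c\geq f$ with drift at most $c$. It satisfies $[f]_c=\max\{f,M[f]_c-c\}$. If $f\geq0$ and $c=10\tau^2\|f\|_1$, then $u([f]_c>f)\le1/10$.
\end{lemma}
\begin{proof}
Starting from $f$, the iteration $W\mapsto\max\{f,MW-c\}$ is increasing. It stays below every majorant of $f$ with drift at most $c$, including the constant $\max f$. Its limit is the required vector $W=[f]_c$.

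Let $f\geq0$, and choose $\pi$ with $P^\pi W=MW$. Since $W\geq0$,
$$W+c\,\mathbf 1_{\{W>f\}}\le f+P^\pi W.$$
Integrating against $\nu^\pi$ and using \eqref{eq-ratio} twice gives $c\,u(W>f)\le\tau^2\|f\|_1$. This proves the claim when $f\ne0$. If $f=0$, then $W=0$.
\end{proof}

From now on, $X\lesssim Y$ means $X\le B^{C}Y$ for an absolute constant $C$. Put $\Gamma=E_0+\eta$. Lemma \ref{lem-gain} gives
\begin{equation}\label{eq-first}
\delta_k\le\rho^kE_0+\tau^2\eta\lesssim\Gamma,\qquad\nu^{\pi_{k+1}}g_k\le\delta_k+\tau\eta\lesssim\Gamma.
\end{equation}
Let $e_k$ be $h^*-h_k$ shifted by a constant. The Bellman equation implies
\begin{equation}\label{eq-bell}
P^{\pi_k}e_k\le e_k+\delta_k,\qquad g_k\geq\delta_k+e_k-P^{\pi^*}e_k.
\end{equation}
Also, $(I-P^{\pi_{k+1}})(h_{k+1}-h_k)$ equals $g_k-\zeta_k$ up to a constant. We can therefore choose the shifts so that
\begin{equation}\label{eq-e}
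e_0=\xi_0,\qquad e_{k+1}=e_k-Z^{\pi_{k+1}}g_k+\xi_{k+1},
\end{equation}
where $\|\xi_0\|\le E_0$, and $\xi_{k+1}=Z^{\pi_{k+1}}\zeta_k$ has norm at most $7B\eta$. For a threshold $x>0$, define
$$b_k(x)=10\tau^2\|(\xi_k-x)_+\|_1,\qquad c_k(x)=\sum_{l\le k}\rho^{k-l}b_l(x).$$
Then $c_k(x)\lesssim\Gamma$, uniformly in $k$ and $x$.

\begin{lemma}\label{lem-key}
There is a number $\Gamma'\lesssim\Gamma$ with the following property. For every $x>0$ and $0\le k\le m$, some $W_k\geq e_k$ has drift at most $c_k(x)$ and satisfies
$$\min W_k-\min e_k\le(k+1)(x+\Gamma').$$
\end{lemma}
\begin{proof}
Fix $x$ and drop it from the notation. Below, $\Gamma_1=B^C\Gamma$ for one sufficiently large constant $C$, and $\Gamma'=4\Gamma_1$.

Let $U_k=x+[(\xi_k-x)_+]_{b_k}$. Then $U_k\geq\xi_k$, and $U_k$ has drift at most $b_k$. By Lemma \ref{lem-major}, $U_k=\max\{x,\xi_k\}$ outside a set of measure at most $1/10$. Markov's inequality for $|\xi_k|$, together with Lemma \ref{lem-tail}, \eqref{eq-first} and \eqref{eq-bell}, now gives
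\begin{equation}\label{eq-good}
u(U_k-\xi_k>x+\Gamma_1)\le\tfrac2{10},\qquad u(e_k>\min e_k+\Gamma_1)\le\tfrac1{10}.
\end{equation}
For $k=0$, take $W_0=U_0$ and evaluate at a state outside both sets.

Suppose that $W_k$ has been constructed. Let $W=[e_k]_{c_k}\le W_k$ and
$$\varphi=W+c_k-MW\geq0.$$
Where $W>e_k$, we have $\varphi=0$. Where $W=e_k$, the inequality $MW\geq P^{\pi^*}e_k$ and \eqref{eq-bell} give $\varphi\le g_k+c_k$. Thus $\varphi\le g_k+c_k$ everywhere.

A policy $\pi$ with $P^\pi W=MW$ has $\nu^\pi\varphi=c_k$. By \eqref{eq-ratio}, the least average of $\varphi$ therefore satisfies
$$c^-:=\min_{\pi'}\nu^{\pi'}\varphi\geq c_k/\tau.$$
Let $H$ solve the Bellman equation of this minimization problem, $H+c^-=\varphi+\min_aP_aH$. For every action $a$,
$$P_a(W-H)\le(W+c_k-\varphi)-(H+c^--\varphi)\le W-H+\rho c_k.$$
Hence $W_{k+1}=W-H+U_{k+1}$ has drift at most $\rho c_k+b_{k+1}=c_{k+1}$.

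Let $Y=Z^{\pi_{k+1}}g_k-H$, and choose the free additive constant in $H$ so that $\min Y=0$. By \eqref{eq-e},
\begin{equation}\label{eq-slack}
W_{k+1}-e_{k+1}=(W-e_k)+Y+(U_{k+1}-\xi_{k+1})\geq0.
\end{equation}
Moreover,
$$P^{\pi_{k+1}}Y\le Y+\varphi-g_k+\nu^{\pi_{k+1}}g_k-c^-\le Y+c_k+\nu^{\pi_{k+1}}g_k.$$
By Lemma \ref{lem-tail} and \eqref{eq-first}, each of the inequalities $Y\le\Gamma_1$ and $W\le\min W+\Gamma_1$ fails on a set of measure at most $1/10$. Together with the sets in \eqref{eq-good} for $k+1$, the exceptions have measure at most $1/2$. At any remaining state $i$, equation \eqref{eq-slack} gives
$$\min W_{k+1}-\min e_{k+1}\le(W_{k+1}-e_{k+1})(i)+\Gamma_1\le\min W_k-\min e_k+x+4\Gamma_1.$$
This completes the induction.
\end{proof}

\paragraph{Proof of Theorem \ref{thm-stable}.}
Let $\bar e=e_m-\min e_m$. We split the integral
$$\|e_m\|_\circ^2\le\|\bar e\|^2=\int_0^\infty2y\,u(\bar e>y)\,dy$$
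at $y_0=3(m+1)\Gamma'$. By Lemma \ref{lem-tail} and \eqref{eq-bell}, the part below $y_0$ is at most
$$4B\delta_my_0\lesssim m\,\Gamma\,(\rho^mE_0+\eta).$$

For $y>y_0$, apply Lemma \ref{lem-key} with $x=y/(3(m+1))>\Gamma'$. It gives $\bar e\le W_m-\min W_m+2y/3$. Lemma \ref{lem-tail} then yields $u(\bar e>y)\le6Bc_m(x)/y$. Since $\int_0^\infty\|(\xi-x)_+\|_1\,dx\le\|\xi\|^2/2$, the part above $y_0$ is at most
$$36(m+1)B\int_0^\infty c_m(x)\,dx\le180(m+1)B\tau^2\sum_{l\le m}\rho^{m-l}\|\xi_l\|^2\lesssim m\,(\rho^mE_0^2+\eta^2).$$
Both parts are $\lesssim m(E_0+\eta)(\rho^mE_0+\eta)$. By \eqref{eq-first}, the same bound holds for $\delta_m^2$. The theorem follows from $E_m^2\le2\|e_m\|_\circ^2+2\delta_m^2$. \qed

\end{document}
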